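\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cR{\mathcal{R}}
\def\cL{\mathcal{L}}
\def\tr{\operatorname{tr}}
\def\tx{\tilde{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A maximum principle for deep nonlinear networks:\\ no bad local minima at polynomial width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep linear networks have no bad local minima, whereas nonlinear networks are known to have them at every width. This paper shows that normalization, combined with a suitable activation, removes them all. Consider a network of any depth made of normalized blocks, such as a pre-norm residual network, with $n$ distinct training inputs, hidden states of dimension at most $D$, and at least $(36nD)^2$ neurons per block. Then (i) the map from weights to predictions is open at every point, and (ii) for arbitrary labels and any convex loss, every local minimum is global. Furthermore, (iii) with one hidden layer, the analytic nonpolynomial activations for which (ii) holds are exactly the solutions of $P\sigma''+Q\sigma'+c\sigma=0$ with $P>0$, $\deg P\le2$ and $\deg Q\le1$. This class contains erf, arctan, sine, squareplus and the Gaussian-smoothed ReLU. It excludes tanh, softplus and GELU, for which (i) and (ii) hold once each neuron is given one additional scalar parameter. As a consequence, gradient descent with arbitrarily small perturbations, from any initialization, either minimizes the risk or leaves every compact set.
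\end{abstract}

\section{Introduction}

\citet{jt} proved that gradient flow and gradient descent drive the risk of a deep linear network to $0$ on linearly separable data. They closed by observing that nonlinear networks appear to do the same on any data, even with random labels \citep{zhang}, and asked whether their analysis has a nonlinear counterpart.

Their argument is not perturbative. Its first step shows that the iterates cannot be trapped in a bounded region, however far that region is from the initialization. For nonlinear networks there is a basic obstacle at this step: \citet{ding} constructed suboptimal local minima in networks with smooth activations and arbitrarily large width.

This paper removes the obstacle for a broad class of networks. The starting point is that the output of a linear network is affine in each single weight, and is therefore a \emph{harmonic} function of the weights. Many nonlinear neurons satisfy a similar elliptic equation once their inputs are normalized. The resulting maximum principle has the following consequences.
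\begin{itemize}
\item At any depth and polynomial width, the map from the weights to the vector of training predictions is \emph{open at every point}. Hence every local minimum is global. No condition is placed on the labels or on the weights, and there is no regularizer. The role of linear separability is played by the condition that the inputs be distinct.
\item For one hidden layer, the analytic nonpolynomial activations with no bad local minima at large width are classified by a second-order differential equation. The answer does not depend on the rough shape of the graph: erf has the property and tanh does not; squareplus has it and softplus does not. Without normalization, no such activation has it.
\item Gradient descent with arbitrarily small random perturbations has no suboptimal accumulation point. In addition, for erf, sine and the smoothed ReLU, infinite-width gradient flow with one hidden layer obeys a conservation law which gives the first step of \citet{jt} without perturbations.
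\end{itemize}
These results concern finite weights. They do not exclude that the weights diverge while the risk stays above its infimum, so they answer only part of the question of \citet{jt}.

Sections~\ref{sec:related} and~\ref{sec:setting} cover earlier work and the setting. Section~\ref{sec:land} contains the main theorem and the classification, Section~\ref{sec:dyn} treats training, and Section~\ref{sec:future} lists open problems. Complete proofs are in the appendices.

\subsection{Related work}\label{sec:related}

For deep linear networks, local minima are global under mild conditions \citep{kawaguchi,laurent}. The same is true of wide two-layer networks with quadratic activation \citep{dulee}, which can only represent quadratic functions. Beyond these cases, bad local minima are common \citep{safran,yun}, and width does not remove them \citep{ding,petzka}. The inputs in \citet{ding} are generic points of $\R^d$ and so do not lie on a sphere, which is why their theorem is consistent with ours.

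Positive results for wide nonlinear networks have therefore been weaker in one of three ways. Some apply only to critical points satisfying a rank or nondegeneracy condition \citep{nguyenhein}. Some exclude bad valleys or basins but allow nonstrict bad local minima \citep{venturi,nguyen,li}. Others add a special neuron together with a regularizer \citep{liang}. Convergence proofs based on the tangent kernel \citep{du,allenzhu} avoid the issue by staying close to a random initialization. The mean-field theorem of \citet{cb} allows large movement, but it concerns infinite width and assumes that the flow converges.

Several ideas used here have earlier sources. \citet{nouiehed} proposed local openness as a tool for landscapes and applied it to linear and pyramidal networks; see also \citet{levin}. The closest precedent for the maximum principle is \citet{panigrahy}, who apply Earnshaw's theorem to a two-layer teacher--student problem with specially designed activations. \citet{liu} uses the minimum modulus principle for complex quadratic networks. The Shapley--Folkman lemma was applied to wide networks by \citet{zss} to bound a duality gap, and Lemma~\ref{lem:round} below is a topological version of that lemma. The change of coordinates in Lemma~\ref{lem:iso} is modeled on radial isotropic position \citep{forster}.

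\subsection{Notation, setting, and assumptions}\label{sec:setting}

A \emph{unit} is a real analytic function $\phi(u,x)$. Its parameter $u$ ranges over a connected open subset $U$ of a Euclidean space, and its input $x$ ranges over a unit sphere. The main example is the ordinary neuron $\phi(u,x)=\sigma(\ip{u}{\tx})$, where $\tx:=(x,1)$ and $u=(w,b)$.

\begin{assumption}\label{ass:unit}
Every unit in the network has the following two properties.
\begin{enumerate}
\item[(a)] There are smooth functions $A(u)\succ0$, $\beta(u)$ and $c(u)$ on $U$, \emph{not depending on $x$}, such that
\[
\tr\big(A(u)\nabla_u^2\phi\big)+\ip{\beta(u)}{\nabla_u\phi}+c(u)\phi=0 .
\]
\item[(b)] Let $x_1,\dots,x_n$ be distinct points of the sphere, let $\alpha_i\in\R$, and let $\xi_i$ be tangent to the sphere at $x_i$. If $\sum_i\big(\alpha_i\phi(u,x_i)+\partial_x\phi(u,x_i)\xi_i\big)=0$ for all $u$, then all $\alpha_i$ and $\xi_i$ vanish.
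\end{enumerate}
\end{assumption}

Call $\sigma:\R\to\R$ \emph{admissible} if it is real analytic, is not a polynomial, and satisfies
\begin{equation}\label{eq:ode}
P\sigma''+Q\sigma'+c\sigma=0
\end{equation}
for a constant $c$ and polynomials $P,Q$ with $\deg P\le2$, $\deg Q\le1$ and $P>0$ on $\R$. Some examples follow.
\begin{center}
\begin{tabular}{llccc}
activation & $\sigma(z)$ & $P$ & $Q$ & $c$\\ \hline
sine & $\sin z$ & $1$ & $0$ & $1$\\
erf & $\operatorname{erf}(z)$ & $1$ & $2z$ & $0$\\
arctan & $\arctan z$ & $1+z^2$ & $2z$ & $0$\\
squareplus & $(z+\sqrt{z^2+4})/2$ & $4+z^2$ & $z$ & $-1$\\
smoothed ReLU & $\E_{g\sim\mathcal N(0,1)}\max\{0,z+g\}$ & $1$ & $z$ & $-1$
\end{tabular}
\end{center}

\begin{lemma}\label{lem:units}
Assumption~\ref{ass:unit} holds for each of the following units.
\begin{itemize}
\item $\sigma(\ip{w}{x}+b)$, where $\sigma$ is admissible.
\item $\operatorname{Re}\sigma(\ip{w}{x}+b+\mathrm{i}\tau)$ with parameters $(w,b,\tau)$ and $|\tau|<\tau_0$, where $\sigma$ is real on $\R$, holomorphic on the strip $|\operatorname{Im}z|<\tau_0$, and not a polynomial.
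\end{itemize}
\end{lemma}
The second family covers tanh, the sigmoid, softplus, SiLU and GELU. It reduces to the ordinary neuron at $\tau=0$. The proof is in Appendix~\ref{app:units}.

A network of depth $L$ and width $m$ maps an input $z_0=x$ to an output $z_L$ through the blocks
\begin{equation}\label{eq:net}
z_k=S_kz_{k-1}+\sum_{j=1}^m v_{kj}\,\phi_k\big(u_{kj},N_k(z_{k-1})\big)\in\R^{d_k},\qquad 1\le k\le L .
\end{equation}
The skip connection $S_k$ is a fixed matrix, possibly $0$. The normalization $N_k$ is a smooth map from an open subset of $\R^{d_{k-1}}$ into a unit sphere. Let $D$ bound the dimensions $d_1,\dots,d_L$ and the ambient dimensions of these spheres.

The weights are $W=(v_{kj},u_{kj})_{k,j}$. Given inputs $x_1,\dots,x_n$, let $\Theta$ be the open set of weights for which \eqref{eq:net} is defined on every input, and let $f(W)\in\R^{nd_L}$ collect the $n$ outputs.

\begin{assumption}\label{ass:arch}
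The points $N_1(x_1),\dots,N_1(x_n)$ are distinct. For each $k\ge2$, either $S_k$ has rank $d_k$, or the derivative of $N_k$ has rank at least $d_k$ everywhere.
\end{assumption}

For example, a pre-norm residual network with scalar output has $N_k(z)=z/\|z\|$, hidden dimension at least $2$, $S_k=I$ for $k<L$, and $S_L=0$. If instead $N_k(z)=(z,1)/\|(z,1)\|$, then $\Theta$ is the whole parameter space and any distinct inputs are allowed.

The risk is $\cR(W):=\ell(f(W))$, where $\ell:\R^{nd_L}\to\R$ is convex and continuously differentiable. This covers the squared, logistic and cross-entropy losses with arbitrary labels. A local minimum $W$ of $\cR$, strict or not, is \emph{bad} if $f(W)$ does not minimize $\ell$.

\section{Results for the risk landscape}\label{sec:land}

This section states the main results and outlines their proofs. The details are in Appendix~\ref{app:land}.

\subsection{Absence of bad local minima}

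\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:unit} and~\ref{ass:arch} hold and $m\ge(36nD)^2$.
\begin{itemize}
\item Every neighborhood of every $W\in\Theta$ contains a point $W'$ such that $f(W')=f(W)$ and the derivative of $f$ at $W'$ is surjective.
\item The map $f:\Theta\to\R^{nd_L}$ is open.
\item $\cR$ has no bad local minimum. In particular, with the squared loss every local minimum has risk $0$, and with the logistic loss there is no local minimum at all.
\end{itemize}
\end{theorem}

Generic weights have a surjective derivative, so the content of the theorem lies at degenerate weights, for instance those where all neurons of a block coincide. At such a point, some output directions may be reachable only through Taylor terms of order as high as $n$, and all lower-order effects must then cancel exactly. The following statement, which does not mention networks, treats all orders at once.

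\begin{proposition}\label{prop:open}
Let $O\subset\R^p$ be open and connected. Let $\cL=\tr(A\nabla^2)+\ip{\beta}{\nabla}$ have smooth coefficients on $O$, with $A\succ0$. Let $F:O\to\R^N$ be real analytic with $\cL F=0$, and suppose that $\ip{y}{F}$ is nonconstant for every $y\ne0$. If $m\ge(35N)^2$, then the map
\[
(\theta_1,\dots,\theta_m)\mapsto F(\theta_1)+\dots+F(\theta_m)
\]
is open on $O^m$.
\end{proposition}

The maximum principle says that $\ip{y}{F}$ has no local extremum, so a single neuron can always move its contribution into any given half-space. Two lemmas turn this into exact control of the sum. The first lets each neuron follow the diffusion generated by $\cL$, along which $F$ is a martingale.

\begin{lemma}\label{lem:iso}
Let $F$ be as in Proposition~\ref{prop:open}, and let $B_1,\dots,B_m\subset O$ be closed balls with centers $\theta_1,\dots,\theta_m$. There are an invertible matrix $T$ and independent random continuous paths $\gamma_j:[0,1]\to B_j$ with $\gamma_j(0)=\theta_j$, such that $\Delta_j(s):=T\big(F(\gamma_j(s))-F(\theta_j)\big)$ satisfies
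\[
\|\Delta_j(s)\|\le2,\qquad \E\Delta_j(1)=0,\qquad \sum_{j=1}^m\E\,\Delta_j(1)\Delta_j(1)^\top\succeq\frac{m}{2N}I .
\]
\end{lemma}

Each martingale is stopped when it leaves an ellipsoid. A fixed point argument selects an ellipsoid proportional to the total covariance of the stopped martingales. This ellipsoid is very thin in directions reached only at high order, and $T$ maps it to a ball. For this reason the orders of vanishing do not appear in the width bound.

The endpoints $e_j=\Delta_j(1)$ are then spread in all directions, so the zonotope $\sum_j[0,1]e_j$ contains a large ball. The second lemma passes from these line segments to the curved paths.

\begin{lemma}\label{lem:round}
Let $\Delta_1,\dots,\Delta_m:[0,1]\to\R^N$ be continuous, with $\Delta_j(0)=0$ and $\|\Delta_j(s)\|\le2$. Suppose $\sum_j[0,1]\Delta_j(1)$ contains the closed ball of radius $r>4N$ about $0$. Then $\{\sum_j\Delta_j(s_j):s\in[0,1]^m\}$ contains the closed ball of radius $r-4N$ about $0$.
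\end{lemma}

To deduce Theorem~\ref{thm:main}, set aside $nD$ neurons in each block and move them slightly into general position. By Proposition~\ref{prop:open}, the remaining neurons can undo the effect of this move on the training set. The neurons set aside can then make the Jacobian of the block surjective at every training point. No hidden state changes, so the blocks are treated independently and the width does not depend on the depth.

\subsection{Classification of activations}

Consider now one hidden layer, $x\mapsto\sum_{j=1}^m a_j\sigma(\ip{w_j}{x}+b_j)$. Here equation \eqref{eq:ode} is necessary as well as sufficient.

\begin{theorem}\label{thm:class}
Let $\sigma:\R\to\R$ be real analytic and not a polynomial, and let $d\ge2$.
\begin{itemize}
\item If $\sigma$ is admissible, then for any $n$ distinct unit vectors in $\R^d$, any convex loss and any $m\ge(35n)^2$, the risk has no bad local minimum.
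\item If $\sigma$ is not admissible, then there are distinct unit vectors $x_1,\dots,x_n\in\R^d$ and real labels such that, for every $m\ge n$, the squared risk attains the value $0$ and also has a local minimum of positive value.
\end{itemize}
The second case applies to tanh, the sigmoid, softplus, SiLU and GELU.
\end{theorem}

The second part is a theorem of the alternative. A bad local minimum arises when some combination $\sum_ir_i\sigma(\ip{u}{\tx_i})$ has a nondegenerate local minimum with value $0$, since all neurons can be placed there. If no such combination exists, a separating hyperplane produces the differential equation.

Normalization is also necessary. Take the unnormalized inputs $-1,0,1\in\R$ and any $b_0$ with $\sigma''(b_0)\ne0$. The combination $\sigma(b+w)-2\sigma(b)+\sigma(b-w)$ vanishes at $(w,b)=(0,b_0)$ and does not change sign nearby. The construction in the proof of Theorem~\ref{thm:class} then gives a bad local minimum at every width.

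\section{Results for gradient descent and gradient flow}\label{sec:dyn}

A descent method started at a critical point does not move, so a statement about all initializations requires some perturbation. By Theorem~\ref{thm:main}, the perturbation can be arbitrarily small. Set $\cR=+\infty$ outside $\Theta$.

\begin{assumption}\label{ass:alg}
Fix any $\epsilon>0$ and any $W(0)\in\Theta$. At step $t$, conditionally on the past, a point $\widetilde W(t)$ is drawn uniformly from the ball of radius $\epsilon$ about $W(t)$. The next iterate satisfies $\cR(W(t+1))\le\min\{\cR(W(t)),\cR(\widetilde W(t))\}$.
\end{assumption}

For example, $W(t+1)$ may be a gradient step with line search from the better of the two points.

\begin{theorem}\label{thm:gd}
Suppose Assumptions~\ref{ass:unit}, \ref{ass:arch} and~\ref{ass:alg} hold and $m\ge(36nD)^2$. Almost surely, $f(W)$ minimizes $\ell$ at every accumulation point $W\in\Theta$ of the iterates. Hence either $\cR(W(t))\to\min\ell$, or the iterates eventually leave every compact subset of $\Theta$.
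\end{theorem}

For activations that are not admissible this fails when $\epsilon$ is small, since the local minima of Theorem~\ref{thm:class} trap the iterates.

When $P$ is constant, the elliptic operator is the Euclidean Laplacian up to lower-order terms, and gradient flow itself inherits a conservation law. Consider one hidden layer of infinite width and distinct unit inputs. A network is a probability measure $\mu$ on neurons $\theta=(a,u)$, with predictions $f_i(\mu)=\int a\sigma(\ip{u}{\tx_i})\,d\mu$. As in \citet{cb}, a gradient flow is a family $\mu_t$ obtained by transporting $\mu_0$ along
\[
\frac{d\theta}{dt}=\nabla G_t(\theta),\qquad G_t(a,u):=-a\sum_{i=1}^nr_i(t)\,\sigma(\ip{u}{\tx_i}),\qquad r(t):=\nabla\ell(f(\mu_t)),
\]
with $r$ continuous.

\begin{theorem}\label{thm:gf}
Suppose $\sigma$ is not a polynomial, $\sigma'$ is bounded, and $\sigma''+qz\sigma'+c\sigma=0$ for constants $q,c$. Suppose $\mu_0$ has a density and a finite second moment.
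\begin{itemize}
\item The motion of the neurons preserves the measure $d\nu=\exp(q\|u\|^2+ca^2)\,da\,du$.
\item For every $R>0$ there is $\epsilon(R)>0$ such that $\frac{d}{dt}\ell(f(\mu_t))\le-\epsilon(R)\|r(t)\|^2$ at every time $t$ with $\int\|\theta\|^2d\mu_t\le R^2$.
\end{itemize}
\end{theorem}

With the logistic loss, $\|r(t)\|$ is bounded below while the second moment is at most $R^2$. The total time spent there is therefore finite, which is the conclusion of the first lemma of \citet{jt}, now for arbitrary labels. With the squared loss, the risk decays exponentially during that time, so a bounded trajectory reaches risk $0$ at a linear rate. Convergence of $\mu_t$ is not assumed. Both theorems are proved in Appendix~\ref{app:dyn}.

\section{Summary and future directions}\label{sec:future}

Normalized networks whose units obey a maximum principle are open maps at polynomial width, and so have no bad local minima at any depth. For ordinary analytic neurons and one hidden layer, this property is equivalent to a differential equation for the activation. Three questions remain.

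\paragraph{Behavior at infinity.}
The second step of \citet{jt} uses layer alignment to show that divergent weights force the risk to $0$. We have no nonlinear counterpart of that step. For $C^1$ risks definable in an o-minimal structure, divergent gradient flows have a limiting direction \citep{djk}, so one could look for a maximum principle that applies to these limits.

\paragraph{Unperturbed training at finite width.}
Theorem~\ref{thm:main} shows that every suboptimal critical point has nearby points of lower risk. It does not show that the initializations attracted to such critical points form a null set. Theorem~\ref{thm:gf} suggests that this is so when $P$ is constant.

\paragraph{Width.}
The bound in Proposition~\ref{prop:open} is quadratic in $N$. We do not know whether a linear bound suffices.

\appendix

\section{Regarding Assumption~\ref{ass:unit}}\label{app:units}

\begin{proof}[Proof of Lemma~\ref{lem:units}]
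\emph{Property (a).} Let $\sigma$ be admissible. Write $P(z)=p_0+\kappa(z-z_0)^2$ with $p_0>0$ and $\kappa\ge0$, and write $Q(z)=q_1z+q_0$. Let $e$ be the coordinate vector of the bias, so that $\ip{e}{\tx}=1$. Define
\[
A(u):=\frac{p_0}{2}I+\kappa(u-z_0e)(u-z_0e)^\top\succ0,\qquad \beta(u):=q_1u+q_0e .
\]
Put $z=\ip{u}{\tx}$. Since $\|\tx\|^2=2$, we have $\tx^\top A(u)\tx=P(z)$ and $\ip{\beta(u)}{\tx}=Q(z)$. Also $\nabla_u\phi=\sigma'(z)\tx$ and $\nabla_u^2\phi=\sigma''(z)\tx\tx^\top$. So (a) is exactly \eqref{eq:ode}.

For the second family, $\|x\|=1$ gives $\Delta_w\phi=\partial_b^2\phi=-\partial_\tau^2\phi=\operatorname{Re}\sigma''$. Hence $(\Delta_w+\partial_b^2+2\partial_\tau^2)\phi=0$.

\emph{Property (b).} Setting $\tau=0$ reduces the second family to ordinary neurons, so let $\sigma$ be any smooth nonpolynomial function. We use the differentiation argument of \citet{leshno}. Define $\Lambda(g):=\sum_i\big(\alpha_ig(x_i)+\ip{\nabla g(x_i)}{\xi_i}\big)$ for smooth $g$ on the ambient space. By hypothesis, $\Lambda$ annihilates $x\mapsto\sigma(s\ip{w}{x}+b)$ for all $s,w,b$.

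Differentiate $k$ times in $s$ at $s=0$, and choose $b$ with $\sigma^{(k)}(b)\ne0$. This shows that $\Lambda$ annihilates $x\mapsto\ip{w}{x}^k$ for all $w$ and $k$. These functions span all polynomials. A polynomial can take arbitrary values and gradients at finitely many distinct points, so all $\alpha_i$ and $\xi_i$ vanish.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:land}}\label{app:land}

We repeatedly use the fact that a nonzero real analytic function on a connected open set vanishes only on a null set.

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
\emph{Step 1: the martingales.} For each $j$, extend the coefficients of $\cL$ from $B_j$ to $\R^p$ so that they are smooth, constant outside a compact set, and uniformly elliptic. Let $X_j$ solve $dX=\beta\,dt+\sqrt{2A}\,dB_t$ from $X_j(0)=\theta_j$, with independent Brownian motions. Let $\zeta_j>0$ be the minimum of $1$ and the first time $X_j$ hits the boundary of $B_j$. By It\^o's formula and $\cL F=0$,
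\[
M_j(t):=F\big(X_j(t\wedge\zeta_j)\big)-F(\theta_j)
\]
is a bounded continuous martingale.

Fix $y\ne0$. The analytic function $\ip{y}{F-F(\theta_j)}$ is nonzero, and $X_j(1/k)$ has a density for every integer $k\ge1$. Therefore
\begin{equation}\label{eq:instant}
\text{almost surely, } \ip{y}{M_j(1/k)}\ne0 \text{ for all large } k .
\end{equation}
In particular, we may fix $\delta>0$ such that $\Pr\big[\sup_t\|M_j(t)\|>2\sqrt\delta\big]\ge1/2$ for every $j$.

\emph{Step 2: stopping at an ellipsoid.} For $C\succ0$, write $\|y\|_C:=(y^\top C^{-1}y)^{1/2}$, and for $\rho>0$ let
\[
\tau_j(C,\rho):=1\wedge\inf\{t:\|M_j(t)\|_C\ge\rho\}.
\]
Let $\rho_1,\dots,\rho_m$ be uniform on $[1,2]$, independent of each other and of the diffusions. Define
\[
\tau_j(C):=\tau_j(C,\rho_j),\qquad e_j(C):=M_j(\tau_j(C)),\qquad \Sigma(C):=\sum_{j=1}^m\E\,e_j(C)e_j(C)^\top .
\]
Then $\|M_j(t)\|_C\le2$ for $t\le\tau_j(C)$, and $\E e_j(C)=0$ by optional stopping.

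The map $\Sigma$ is continuous on positive definite matrices. Indeed, suppose $C_s\to C\succ0$ and let $\eta>0$. For large $s$, the ratio of the two norms lies between $(1+\eta)^{-1}$ and $1+\eta$, so
\[
\tau_j\big(C,\rho_j/(1+\eta)\big)\le\tau_j(C_s,\rho_j)\le\tau_j\big(C,(1+\eta)\rho_j\big).
\]
For each path, $\rho\mapsto\tau_j(C,\rho)$ is monotone and so has countably many discontinuities. Almost surely $\rho_j$ is not one of them. Thus $e_j(C_s)\to e_j(C)$ almost surely, and bounded convergence gives $\Sigma(C_s)\to\Sigma(C)$.

Suppose now that $\tr C=\delta$, so that $\|y\|\le\sqrt\delta\,\|y\|_C$. By the choice of $\delta$, the level $\rho_j$ is reached with probability at least $1/2$, and in that case $\|e_j(C)\|_C\ge1$. Hence
\begin{equation}\label{eq:traces}
\tr\big(C^{-1}\Sigma(C)\big)\ge\frac m2,\qquad \tr\Sigma(C)\le4m\delta .
\end{equation}

\emph{Step 3: choosing the ellipsoid.} For $\kappa>0$, consider the map
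\[
C\mapsto\delta\,\frac{\Sigma(C)+\kappa I}{\tr(\Sigma(C)+\kappa I)}
\qquad\text{on}\qquad
\Big\{C:\ \tr C=\delta,\ C\succeq\frac{\delta\kappa}{4m\delta+N\kappa}I\Big\}.
\]
This set is nonempty, compact and convex. The map is continuous, and by \eqref{eq:traces} it sends the set into itself. Brouwer's theorem gives a matrix $C_\kappa$ in the set and a scalar $\lambda_\kappa$ with
\begin{equation}\label{eq:fixed}
\Sigma(C_\kappa)+\kappa I=\lambda_\kappa C_\kappa .
\end{equation}
Multiplying by $C_\kappa^{-1}$ and taking the trace gives $\lambda_\kappa\ge m/(2N)$. Taking the trace directly gives $\lambda_\kappa\le4m+N\kappa/\delta$. So along some sequence $\kappa\to0$ we have $C_\kappa\to C\succeq0$ with $\tr C=\delta$, and $\lambda_\kappa\to\lambda\ge m/(2N)$.

We claim that $C\succ0$. Suppose $Cy=0$ with $y\ne0$. For $t\le\tau_j(C_\kappa)$, the Cauchy--Schwarz inequality gives
\[
|\ip{y}{M_j(t)}|\le2\,(y^\top C_\kappa y)^{1/2},
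\]
and the right side tends to $0$. By \eqref{eq:instant}, it follows that $\tau_j(C_\kappa)\to0$ almost surely. Thus $\Sigma(C_\kappa)\to0$ by bounded convergence. The trace of \eqref{eq:fixed} then gives $\lambda\delta=0$, a contradiction.

By continuity, $\Sigma(C)=\lambda C$. The lemma holds with $T:=C^{-1/2}$ and $\gamma_j(s):=X_j\big((s\tau_j(C))\wedge\zeta_j\big)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $E$ be the matrix with columns $e_j:=\Delta_j(1)$, and let $Z:=E[0,1]^m$. For $y\in Z$, consider the polytope $K_y:=\{s\in[0,1]^m:Es=y\}$. Call a coordinate of $s$ \emph{fractional} if it lies in $(0,1)$.

At a vertex of $K_y$, the columns indexed by the fractional coordinates are linearly independent, so there are at most $N$ of them. Each edge of $K_y$ is parallel to the kernel of a column submatrix of $E$ whose kernel is one-dimensional. There are finitely many such lines, and they do not depend on $y$. Choose $g\in\R^m$ orthogonal to none of them. Then $\ip{g}{\cdot}$ has a unique minimizer $s(y)$ on $K_y$, and this minimizer is a vertex.

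The optimal value $y\mapsto\ip{g}{s(y)}$ has a polyhedral epigraph, so it is continuous on $Z$. Hence, if $y_k\to y$ in $Z$, every limit point of $s(y_k)$ is feasible and optimal for $y$, and so equals $s(y)$. Thus $s(\cdot)$ is continuous.

Let $H(y):=\sum_j\Delta_j(s_j(y))$. If $s_j\in\{0,1\}$ then $\Delta_j(s_j)=s_je_j$, and otherwise $\|\Delta_j(s_j)-s_je_j\|\le4$. Therefore $\|H(y)-y\|\le4N$ on $Z$. Given $y_0$ with $\|y_0\|\le r-4N$, the continuous map $y\mapsto y_0+y-H(y)$ sends the closed ball of radius $r$ into itself. It has a fixed point $y$, and there $H(y)=y_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:open}]
Fix $\theta_1,\dots,\theta_m\in O$ and closed balls $B_j\subset O$ centered at them. It suffices to show that $\sum_jF(B_j)$ contains a neighborhood of $\sum_jF(\theta_j)$.

Take the paths of Lemma~\ref{lem:iso} and let $e_j:=\Delta_j(1)$. The zonotope $\sum_j[0,1]e_j$ has support function $h(y)=\sum_j\max\{0,\ip{y}{e_j}\}$. For a unit vector $y$, the variable $\ip{y}{e_j}$ has mean $0$ and absolute value at most $2$. Hence
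\[
\E h(y)=\frac12\sum_j\E|\ip{y}{e_j}|\ge\frac14\sum_j\E\ip{y}{e_j}^2\ge\frac{m}{8N}.
\]
Let $\varepsilon_j$ be independent random signs. Symmetrization, followed by the contraction inequality for the $1$-Lipschitz function $\max\{0,\cdot\}$ \citep{lt}, gives
\[
\E\sup_{\|y\|=1}\big(\E h(y)-h(y)\big)
\le2\,\E\sup_{\|y\|=1}\sum_j\varepsilon_j\max\{0,\ip{y}{e_j}\}
\le2\,\E\Big\|\sum_j\varepsilon_je_j\Big\|\le4\sqrt m .
\]
So for some realization of the paths, every unit vector $y$ satisfies
\[
h(y)\ge\sqrt m\Big(\frac{\sqrt m}{8N}-4\Big)\ge35N\cdot\frac38>13N .
\]
For this realization the zonotope contains the ball of radius $13N$. By Lemma~\ref{lem:round}, the set $T\sum_j\big(F(B_j)-F(\theta_j)\big)$ contains a ball about $0$. Since $T$ is invertible, the claim follows.
\end{proof}

The next lemma applies Proposition~\ref{prop:open} to a single block.

\begin{lemma}\label{lem:block}
Let $\phi$ satisfy Assumption~\ref{ass:unit}, let $x_1,\dots,x_n$ be distinct unit vectors, and let $m\ge(35nK)^2$. Then $(v_j,u_j)_{j\le m}\mapsto\big(\sum_jv_j\phi(u_j,x_i)\big)_{i\le n}$ is an open map from $(\R^K\times U)^m$ to $\R^{nK}$.
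\end{lemma}
\begin{proof}
Let $F(v,u):=(v\phi(u,x_i))_{i\le n}$ on $O:=\R^K\times U$, and let
\[
\cL:=\Delta_v+\tr\big(A(u)\nabla_u^2\big)+\ip{\beta(u)}{\nabla_u}+c(u)\ip{v}{\nabla_v}.
\]
This operator is elliptic and has no zeroth-order term. Since $F$ is linear in $v$, we have $\Delta_vF=0$ and $\ip{v}{\nabla_v}F=F$. So $\cL F=0$ by Assumption~\ref{ass:unit}(a).

If $\sum_i\ip{y_i}{v}\phi(u,x_i)$ is constant, then setting $v=0$ shows that the constant is $0$. Assumption~\ref{ass:unit}(b) then gives $\ip{y_i}{v}=0$ for all $i$ and $v$, so all $y_i$ vanish. Proposition~\ref{prop:open} applies with $N=nK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $W\in\Theta$ and a block $k$. Let $z^1,\dots,z^n$ be the states entering this block on the training inputs. Let $x'_1,\dots,x'_{n'}$ be the distinct values among the $N_k(z^i)$. Write $g(x):=\sum_jv_{kj}\phi_k(u_{kj},x)$.

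Let $\Phi(u)\in\R^J$ list the values $\phi_k(u,x'_i)$, together with the derivatives of $\phi_k(u,\cdot)$ along a basis of the tangent space at each $x'_i$. Then $J\le nD$. By Assumption~\ref{ass:unit}(b), the components of $\Phi$ are linearly independent, so the vectors $\Phi(u)$ span $\R^J$. Therefore $\det[\Phi(u_1),\dots,\Phi(u_J)]$ is a nonzero analytic function on $U^J$, and it is nonzero on a dense set.

We change the block in three steps, each of which can be made arbitrarily small.
\begin{enumerate}
\item Move $u_{k1},\dots,u_{kJ}$ so that this determinant is nonzero. This changes the values $g(x'_i)$ by an arbitrarily small amount.
\item The number of remaining neurons is at least $(36nD)^2-nD\ge(35n'd_k)^2$. By Lemma~\ref{lem:block}, they can be moved within any prescribed neighborhood so as to restore every $g(x'_i)$ exactly, provided the first move was small enough.
\item The vectors $\Phi(u_{k1}),\dots,\Phi(u_{kJ})$ now form a basis. By changing $v_{k1},\dots,v_{kJ}$, we can therefore change the tangential derivatives of $g$ at the points $x'_i$ by arbitrary small amounts, while keeping all values $g(x'_i)$ fixed.
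\end{enumerate}

The Jacobian of the block at $z^i$ is $S_k+M\,DN_k(z^i)$, where $M$ is the tangential derivative of $g$ at $N_k(z^i)$. For $k\ge2$, this matrix is surjective for some $M$. Indeed, if $S_k$ has rank $d_k$, take $M=0$. Otherwise Assumption~\ref{ass:arch} provides $M_0$ with $M_0\,DN_k(z^i)$ surjective, and a large multiple of $M_0$ works. Surjectivity is the nonvanishing of a minor, so it holds for an open dense set of $M$. A finite intersection of such sets is again dense. Hence step 3 can make the Jacobian surjective at every $z^i$.

Carry this out in every block, and call the result $W'$. No hidden state of any training input has changed, so $W'\in\Theta$ and $f(W')=f(W)$.

In the first block the points $N_1(x_i)$ are distinct. So at $W'$, the weights $v_{11},\dots,v_{1J}$ move the $n$ outputs of that block linearly and independently. For each input, the later blocks have surjective Jacobians. By the chain rule, the derivative of $f$ at $W'$ is surjective. This proves the first claim.

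Any open neighborhood of $W$ contains such a point $W'$. By the submersion theorem, the image of this neighborhood contains a neighborhood of $f(W')=f(W)$. This proves the second claim.

Finally, if $W$ is a local minimum of $\cR$, then by openness $f(W)$ is a local minimum of $\ell$. By convexity it is a global minimum of $\ell$. The logistic loss has no minimizer, so in that case $\cR$ has no local minimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The first claim follows from Lemmas~\ref{lem:units} and~\ref{lem:block} with $K=1$, as in the last paragraph above.

\emph{Traps give bad local minima.} Call $u_0$ a \emph{trap} if there are distinct unit vectors $x_1,\dots,x_n$ and $r\in\R^n$ such that $\psi(u):=\sum_ir_i\sigma(\ip{u}{\tx_i})$ satisfies
\[
\psi(u_0)=0,\qquad\nabla\psi(u_0)=0,\qquad\nabla^2\psi(u_0)\succ0 .
\]
Then $r\ne0$, and $\psi\ge0$ near $u_0$. Take the labels $y_i:=\sigma(\ip{u_0}{\tx_i})-r_i$ and the loss $\ell(f)=\frac12\|f-y\|^2$. Let $W$ have $u_j=u_0$ and $a_j=1/m$ for all $j$, so that $f(W)-y=r$ and $\cR(W)>0$. For $W'$ near $W$, convexity gives
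\[
\cR(W')-\cR(W)\ge\ip{r}{f(W')-f(W)}=\sum_ja'_j\psi(u'_j)\ge0 .
\]
So $W$ is a local minimum. On the other hand, the functions $\sigma(\ip{\cdot}{\tx_i})$ are linearly independent by Appendix~\ref{app:units}, so risk $0$ is attained when $m\ge n$. It remains to show that if there is no trap, then $\sigma$ is admissible.

\emph{Without traps there is an equation.} Fix $R>0$. Let $u_0$ have bias $0$ and weight vector $(R,0,\dots,0)$, so that $z:=\ip{u_0}{\tx}$ ranges over $[-R,R]$. Consider the finitely supported signed measures $r$ on the sphere which satisfy
\[
\int\sigma(z)\,dr=0,\qquad\int\sigma'(z)\tx\,dr=0 .
\]
The corresponding matrices $\int\sigma''(z)\tx\tx^\top dr$ form a linear subspace. Since $u_0$ is not a trap, this subspace misses the positive definite cone. By the separating hyperplane theorem, it is orthogonal to some nonzero $A\succeq0$.

A linear functional which vanishes on the common kernel of finitely many others is a linear combination of them. Evaluating on point masses, we obtain a vector $\beta$ and a scalar $c$ with
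\[
(\tx^\top A\tx)\,\sigma''(z)+\ip{\beta}{\tx}\,\sigma'(z)+c\,\sigma(z)=0\qquad\text{for every unit vector }x .
\]
Average this identity over the orthogonal maps which fix the first coordinate axis. The function $\tx^\top A\tx$ becomes a polynomial $P_R(z)$ of degree at most $2$, and $\ip{\beta}{\tx}$ becomes a polynomial of degree at most $1$. We have $P_R\ge0$ on $[-R,R]$. Also $P_R\ne0$, because $A\ne0$ and the vectors $\tx$ span $\R^{d+1}$. By analyticity, the resulting equation of the form \eqref{eq:ode} holds on all of $\R$.

The polynomials $P$ of degree at most $2$ which occur in some equation of the form \eqref{eq:ode}, with no sign condition, form a finite-dimensional linear space. Normalize $P_R$ and let $R\to\infty$ along a subsequence. This gives a nonzero $P$ in that space with $P\ge0$ on $\R$.

\emph{The polynomial $P$ has no real zero.} Otherwise $P$ is a positive multiple of $t^2$, where $t=z-z_0$. The equation then reads $t^2\sigma''+(q_1t+q_0)\sigma'+c\sigma=0$. The Taylor coefficients $s_k$ of $\sigma$ at $z_0$ satisfy
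\[
\big(k(k-1)+q_1k+c\big)s_k+q_0(k+1)s_{k+1}=0 .
\]
If $q_0=0$, or if $q_0\neq0$ and some $s_k$ vanishes, then $s_k=0$ for all large $k$, and $\sigma$ is a polynomial. In the remaining case $|s_{k+1}/s_k|\to\infty$, which contradicts analyticity. Hence $P>0$, and $\sigma$ is admissible.

\emph{Examples.} A solution of \eqref{eq:ode} continues analytically along every complex path which avoids the zeros of $P$, and there are at most two such zeros. But tanh, the sigmoid, SiLU and the derivative of softplus each have infinitely many poles. So none of these four activations is admissible.

For GELU, $\sigma=z\Phi_0$, where $\Phi_0$ is the standard Gaussian distribution function. With $\varphi=\Phi_0'$, equation \eqref{eq:ode} becomes
\[
\big((2-z^2)P+zQ\big)\varphi+(Q+cz)\Phi_0=0 .
\]
Letting $z\to+\infty$ forces $Q=-cz$. Then $(2-z^2)P=cz^2$, so $P(0)=0$. Thus GELU is not admissible.
\end{proof}

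\section{Omitted proofs from Section~\ref{sec:dyn}}\label{app:dyn}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Let $W\in\Theta$ be a point at which $f(W)$ does not minimize $\ell$. By Theorem~\ref{thm:main}, $W$ is not a local minimum. By continuity, there are an open ball $B\subset\Theta$ and an open neighborhood $V\subset\Theta$ of $W$, both within distance $\epsilon/2$ of $W$, such that $\sup_B\cR<\inf_V\cR$.

Whenever $W(t)\in V$, the point $\widetilde W(t)$ falls in $B$ with a fixed positive conditional probability. Once this happens the iterates never return to $V$, since the risk does not increase. So almost surely $V$ is visited finitely often. Countably many such sets $V$ cover all such points $W$, which proves the first claim.

If the iterates visit a compact subset of $\Theta$ infinitely often, then they have an accumulation point in $\Theta$. The risk is monotone and continuous, so it then converges to $\min\ell$.
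\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gf}]
The field $\nabla G_t$ is smooth in $\theta$ and has linear growth, so its flow $X_t$ consists of diffeomorphisms. Let $V:=q\|u\|^2+ca^2$ and $z_i:=\ip{u}{\tx_i}$. Using $\partial_a^2G_t=0$, $\|\tx_i\|^2=2$ and the equation for $\sigma$, we obtain
\[
\Delta G_t=-2a\sum_ir_i\sigma''(z_i)=2a\sum_ir_i\big(qz_i\sigma'(z_i)+c\sigma(z_i)\big)=-\ip{\nabla V}{\nabla G_t}.
\]
Thus $\operatorname{div}(e^V\nabla G_t)=0$, and $X_t$ preserves $\nu$ by Liouville's theorem.

Let $p_0:=d\mu_0/d\nu$, and choose $M>0$ with $\mu_0(p_0>M)\le1/4$. For every Borel set $E$ and every $t$,
\begin{equation}\label{eq:spread}
\mu_t(E)=\mu_0(X_t^{-1}E)\le\tfrac14+M\nu(X_t^{-1}E)=\tfrac14+M\nu(E).
\end{equation}
For a unit vector $y\in\R^n$, define
\[
\psi_y(u):=\sum_iy_i\sigma(\ip{u}{\tx_i}),\qquad E_{y,s}:=\{\theta:\|\theta\|\le2R,\ |\psi_y(u)|\le s\}.
\]
Each $\psi_y$ is a nonzero analytic function by Lemma~\ref{lem:units}. If $y_k\to y$ and $s_k\to0$, then $\limsup_kE_{y_k,s_k}$ is contained in the null set $\{\psi_y=0\}$. All these sets lie in a ball of finite $\nu$-measure, so $\nu(E_{y_k,s_k})\to0$. By compactness of the unit sphere, there is $s>0$ such that $M\nu(E_{y,s})\le1/4$ for every unit vector $y$.

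Suppose $\int\|\theta\|^2d\mu_t\le R^2$. Markov's inequality gives $\mu_t(\|\theta\|>2R)\le1/4$, and \eqref{eq:spread} gives $\mu_t(E_{y,s})\le1/2$. Hence $\mu_t(|\psi_y|>s)\ge1/4$ for every unit vector $y$. Differentiation under the integral is justified by linear growth and the finite second moment, and it yields
\[
\frac{d}{dt}\ell(f(\mu_t))=-\int\|\nabla G_t\|^2d\mu_t\le-\int(\partial_aG_t)^2d\mu_t\le-\frac{s^2}{4}\|r(t)\|^2 .
\]
So the second claim holds with $\epsilon(R)=s^2/4$.
\end{proof}

\end{document}
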